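\documentclass[onecolumn,10pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,a4wide}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{problem}{Problem}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\col}{col}

\begin{document}
\begin{frontmatter}

\title{A Short Proof of Memory-Resilient Stabilization of LPV Time-Delay Systems, with a Corrected Resilience Radius}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Briat, Sename and Lafay gave LMIs for a gain-scheduled state feedback meant to retain stability and an $\mathcal L_2$-gain bound when the implemented delay is within $\delta$ of the plant delay. We show that their theorem is false as printed, for two independent reasons, and give a short, self-contained proof of a corrected version. The proof evaluates the LMI on one vector and integrates. For continuous data, the same LMIs, with a misprint repaired, give the same controller and gain bound for a radius of at least $\delta\sqrt{(1-\mu)/\theta}$. Here $\mu<1$ bounds the rate of the plant delay and $\theta\ge1$ measures the variation of the scaling matrices. For constant scalings, the whole radius $\delta$ is recovered if $\mu=0$, if the implemented delay is constant, or if $\delta$ is at least $4/7$ of the maximal delay. In general, the factor $\sqrt{1-\mu}$ is optimal up to an absolute constant.
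\end{abstract}

\end{frontmatter}

\section{Introduction}

Delays that vary with time are commonly analyzed with Lyapunov-Krasovskii functionals or with norm bounds on delay operators \cite{GKC,KR}. Both methods have been carried over to LPV systems, where they lead to parameter dependent LMIs; see for instance \cite{WG,Tas,Wu}. A feedback that uses the delayed state can perform much better than one that does not, but it needs the value of the delay, which is seldom known exactly.

Briat, Sename and Lafay \cite{BSL} therefore introduced \emph{memory-resilient} controllers, whose delay $d(t)$ only approximates the plant delay $h(t)$. Their main result is \cite[Theorem 4.2]{BSL} (we refer throughout to the arXiv version). It asserts that certain LMIs yield stability and $\mathcal L_2$ performance whenever $|d-h|\le\delta$. Its proof combines a Lyapunov-Krasovskii functional, Jensen's inequality, a scaled small-gain argument, Schur complements, the projection lemma and a congruence. It also imports an operator bound from Shustin and Fridman \cite{SF}, whose proof goes through the Riesz-Thorin theorem. We know of no other proof.

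That theorem cannot be proved as printed, because it is false. First, the bound of \cite{SF} concerns a \emph{constant} nominal delay, whereas \cite[Proposition 4.1]{BSL} states it for a time-varying one. Second, the scaling used in \cite{BSL} depends on the scheduling parameter, so it does not commute with the delay operator. Each of these gaps produces a feasible LMI whose closed loop has a nonzero periodic solution.

The contribution of this paper is a short proof of the theorem with the radius corrected. The LMIs, the decision variables, the controller and the performance level are those of \cite{BSL}. The printed radius is obtained in every case where the scaled operator bound assumed in \cite{BSL} is true. The proof has two ingredients. One is an identity: evaluated on a suitable vector, the synthesis LMI is already a dissipation inequality. The other is an integral inequality, proved here from the Cauchy-Schwarz inequality, which handles both the Jensen term and the delay mismatch. No functional or auxiliary analysis LMI is needed.

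Several ideas are borrowed. The constant $7/4$, and the way it arises from overlaps of intervals, are due to Shustin and Fridman \cite{SF}. We shorten their argument by writing it as a Schur test, and allow the nominal delay to move. Keeping the derivative of the state as a variable is the descriptor idea of \cite{Fri}, and integrating a quadratic inequality along trajectories is the method of integral quadratic constraints \cite{MR,KR}.

We write $M^{\mathcal S}=M+M^T$, $|v|_M^2=v^TMv$ and $a_+=\max(a,0)$. The symbol $\star$ marks blocks determined by symmetry, $\ell$ is Lebesgue measure, and $\|\cdot\|$ is the $\mathcal L_2$ norm on $[0,\infty)$.

Section \ref{sec:def} sets up the problem and Section \ref{sec:ineq} proves the integral inequality. Section \ref{sec:sf} states the theorem, which is proved in \ref{ap:proof}. Section \ref{sec:ex} contains the counterexamples, on which the proof does not depend.

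\section{Definitions and Objectives}\label{sec:def}

As in \cite{BSL}, the plant is
\begin{equation}\label{eq:sys}
\begin{aligned}
\dot x&=Ax+A_hx_h+Bu+Ew,\\
z&=Cx+C_hx_h+Du+Fw,
\end{aligned}
\qquad x=\phi\ \text{ on }[-h_M,0],
\end{equation}
where $x(t)\in\mathbb R^n$, $x_h(t)=x(t-h(t))$, $h_M>0$ and $\phi$ is continuous. Each matrix has the form $A=\sum_{i=1}^N\lambda_iA_i(\rho(t))$, with an unknown constant $\lambda$ in the unit simplex $\Lambda$. The vertex matrices $A_i,\dots,F_i$ are continuous on a compact set $U_\rho$. Given $\mu\in[0,1)$ and a compact box $\mathcal V$ of rates, the admissible signals are
\begin{align*}
\mathscr P&=\{\rho:\mathbb R_+\to U_\rho\ :\ \dot\rho\in\mathcal V\},\\
\mathscr H&=\{h:\mathbb R_+\to[0,h_M]\ :\ \dot h\le\mu\},\\
\mathscr D_r(h)&=\{d:\mathbb R_+\to[0,h_M]\ :\ |d-h|\le r\}.
\end{align*}
Here $\rho$ and $h$ are locally absolutely continuous and $d$ is merely measurable. Relations involving derivatives hold almost everywhere. The control law is
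\begin{equation}\label{eq:law}
u=K_0(\rho)x+K_h(\rho)x_d,\qquad x_d(t)=x(t-d(t)).
\end{equation}

\begin{problem}\label{pb}
Given a radius $r\ge0$ and $\gamma>0$, find gains in \eqref{eq:law} such that, for all $\lambda\in\Lambda$, $\rho\in\mathscr P$, $h\in\mathscr H$ and $d\in\mathscr D_r(h)$:
\begin{enumerate}
\item the closed loop with $w=0$ is asymptotically stable;
\item $\|z\|<\gamma\|w\|$ whenever $\phi=0$ and $0\ne w\in\mathcal L_2$.
\end{enumerate}
\end{problem}

\section{A Delay-Dependent Integral Inequality}\label{sec:ineq}

If $g$ is locally absolutely continuous and $\dot g\le\sigma<1$, the substitution $s=t-g(t)$ gives
\begin{equation}\label{eq:cv}
(1-\sigma)\int_0^\infty\psi(t-g(t))\,dt\le\int_{\mathbb R}\psi(s)\,ds\qquad\text{for every Borel function }\psi\ge0.
\end{equation}

\begin{proposition}\label{prop:int}
For $t\ge0$, let $I_t\subset[t-h_M,t]$ be an interval of length at most $r$, with endpoints measurable in $t$. Then every nonnegative $f\in\mathcal L_2(\mathbb R)$ satisfies
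\[
\int_0^\infty\Big(\int_{I_t}f\Big)^2dt\le\kappa\int_{\mathbb R}f^2
\]
with
\begin{enumerate}
\item[(a)] $\kappa=rh_M$;
\item[(b)] $\kappa=\dfrac{7r^2}{4(1-\sigma)}$, if $t-g(t)$ is always an endpoint of $I_t$, with $g$ and $\sigma$ as in \eqref{eq:cv}.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $m(s)=\ell\{t\ge0:s\in I_t\}$. It suffices to show that $\int_Jm\le\kappa$ for every interval $J$ of length $r$. Indeed, for $\epsilon>0$ the Cauchy-Schwarz inequality then gives
\[
\Big(\int_{I_t}f\Big)^2\le(\kappa+\epsilon r)\int_{I_t}\frac{f^2}{m+\epsilon}.
\]
Integrating in $t$ turns the last integral into $\int f^2m/(m+\epsilon)\le\int f^2$, and we let $\epsilon\to0$.

Case (a) follows from $m\le h_M$. In case (b), $I_t$ lies in $[s-r,s]$ or in $[s,s+r]$, where $s=t-g(t)$. If $a$ is the midpoint of $J$, the larger of the overlaps of these two intervals with $J$ is
\[
\psi(s)=\Big(r-\big|\,|s-a|-r/2\,\big|\Big)_+,\qquad\text{and}\qquad
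\int_{\mathbb R}\psi=2\Big(\frac{3r^2}8+\frac{r^2}2\Big)=\frac{7r^2}4 .
\]
Hence $\int_Jm=\int_0^\infty\ell(J\cap I_t)\,dt\le\int_0^\infty\psi(t-g(t))\,dt\le\kappa$ by \eqref{eq:cv}.
\end{proof}

\section{Stabilization by Memory-Resilient State-Feedback}\label{sec:sf}

Fix $\delta\ge0$ and put $c=\sqrt7\,\delta/2$. The decision variables are:
\begin{itemize}
\item positive definite $n\times n$ matrices $P_i(\rho)$, $S_i(\rho)$, $Q_i$, $R_i$, with $P_i$ continuously differentiable, $S_i$ continuous, and $Q_i$, $R_i$ constant;
\item a constant $n\times n$ matrix $X$, continuous matrices $Y_0(\rho)$, $Y_h(\rho)$, and a scalar $\gamma>0$.
\end{itemize}
Omitting the index $i$ and the argument $\rho$, set
\begin{gather*}
\mathcal A=AX+BY_0,\quad \mathcal A_h=A_hX+BY_h,\quad \mathcal C=CX+DY_0,\quad \mathcal C_h=C_hX+DY_h,\\
W=(1-\mu)Q+R,\qquad \dot P=\frac{\partial P}{\partial\rho}\nu,
\end{gather*}
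and
\begin{equation}\label{eq:Om}
\Omega=\begin{bmatrix}
-X^{\mathcal S}&P+\mathcal A&\mathcal A_h&cA_hX&E&0&X&S&h_MR\\
\star&\dot P-P+Q-R&R&cR&0&\mathcal C^T&0&0&0\\
\star&\star&-W&-cW&0&\mathcal C_h^T&0&0&0\\
\star&\star&\star&-c^2W-S&0&c(C_hX)^T&0&0&0\\
\star&\star&\star&\star&-\gamma I&F^T&0&0&0\\
\star&\star&\star&\star&\star&-\gamma I&0&0&0\\
\star&\star&\star&\star&\star&\star&-P&-S&-h_MR\\
\star&\star&\star&\star&\star&\star&\star&-S&0\\
\star&\star&\star&\star&\star&\star&\star&\star&-R
\end{bmatrix}.
\end{equation}
Let $\Omega_i(\rho,\nu)$ be this matrix at the $i$th vertex. It is the matrix of \cite[Theorem 4.2]{BSL}, except that block $(4,6)$ is printed there without $X$. This is a misprint: the congruence in the appendix of \cite{BSL} produces that factor. We likewise read $\dot h\le\mu$ for the printed $h\le\mu$, and $Y_0,Y_h$ for $L_0,L_h$. The continuity assumptions on the vertex matrices and on $S_i,Y_0,Y_h$ are not spelled out in \cite{BSL}. They serve only to make the bounds uniform.

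Let $\theta\ge1$ be any number such that
\begin{equation}\label{eq:theta}
S_i(\rho(t))\preceq\theta\,S_i(\rho(s))\qquad\text{for all }i,\ \rho\in\mathscr P\text{ and }0\le s\le t\le s+h_M.
\end{equation}
Such a number exists by compactness. One can take $\theta=1$ if the $S_i$ are constant, or if the parameters are.

\begin{theorem}\label{th:main}
Suppose that $\Omega_i(\rho,\nu)\prec0$ for all $(\rho,\nu)\in U_\rho\times\mathcal V$ and $i=1,\dots,N$. Then $X$ is invertible, and the gains $K_0=Y_0X^{-1}$, $K_h=Y_hX^{-1}$ solve Problem \ref{pb} with level $\gamma$ and radius
\begin{equation}\label{eq:rad}
r=\max\left\{\delta\sqrt{\frac{1-\mu}{\theta}},\ \frac{7\delta^2}{4\theta h_M}\right\}.
\end{equation}
For constant $d$, both conclusions also hold whenever $|d-h|\le\delta/\sqrt\theta$.
\end{theorem}

\begin{proof}
See \ref{ap:proof}.
\end{proof}

The statement in \cite{BSL} has $r=\delta$ in place of \eqref{eq:rad}. The next result records when we recover it.

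\begin{proposition}\label{prop:full}
Under the hypotheses of Theorem \ref{th:main}, both conclusions of Problem \ref{pb} hold for $d\in\mathscr D_\delta(h)$ in each of the following cases:
\begin{enumerate}
\item $\delta=0$;
\item $\theta=1$, and either $\mu=0$, or $\delta\ge4h_M/7$, or $d$ is constant;
\item along the trajectory $(\lambda,\rho,h,d)$ considered, with $S(t)=\sum_i\lambda_iS_i(\rho(t))$,
\begin{equation}\label{eq:iqc}
\int_0^T\Big|\int_{t-d(t)}^{t-h(t)}v\,\Big|_{S(t)}^2dt\le c^2\int_0^T|v(t)|_{S(t)}^2\,dt
\end{equation}
for all $T>0$ and all $v\in\mathcal L_2(\mathbb R)$ vanishing at negative times.
\end{enumerate}
\end{proposition}

\begin{proof}
The first two cases are read off from the theorem. For the third, the proof of the theorem uses the radius only to obtain \eqref{eq:bS}, which follows from \eqref{eq:iqc} with $v=\dot y$ on $[0,T]$ and $v=0$ elsewhere.
\end{proof}

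Inequality \eqref{eq:iqc} is the scaled bound on which the proof in \cite{BSL} relies. So nothing is lost in the cases where that proof is valid.

\begin{remark}
Design for a prescribed radius $r$ remains convex. Fix $\theta$ and solve the LMIs with $c^2=\theta\min\{7r^2/(4(1-\mu)),\,rh_M\}$. Condition \eqref{eq:theta} can be enforced by $\bar S_i\preceq S_i(\rho)\preceq\theta\bar S_i$, with constant matrix variables $\bar S_i$.
\end{remark}

\section{Examples}\label{sec:ex}

The first two examples refute the printed radius $r=\delta$, one with $\theta=1$ and one with $\mu=0$. The third shows that a different choice of gains does not repair it.

All three have $N=1$, $A=-aI$, $C=0$, $F=0$, and either $A_h=0$ or $C_h=0$. We take
\[
X=I,\qquad Y_0=0,\qquad P=\alpha I,\qquad Q=R=\eta I,\qquad\gamma=2,
\]
and choose $Y_h$ so that $\mathcal A_h=0$ and $\mathcal C_h=0$. Since $X=I$, the misprint in block $(4,6)$ plays no role. For $\eta=0$, block rows 3 and 9 of \eqref{eq:Om} vanish. By Schur complements, the remaining matrix is negative definite if $0\prec S\prec\alpha I$, $c^2C_h^TC_h\prec2S$ and
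\begin{equation}\label{eq:test}
S+(I-S)^2(\alpha I-S)^{-1}+\frac{(\alpha-a)^2}{\alpha}I+c^2A_hS^{-1}A_h^T+\frac12EE^T\prec2I .
\end{equation}
For $\eta>0$, rows 3 and 9 have diagonal blocks $-(2-\mu)\eta I$ and $-\eta I$, and their other entries are $O(\eta)$. Eliminating them changes the remaining matrix by $O(\eta)$. These conditions therefore make the LMIs feasible for small $\eta>0$, whatever $h_M$ and $\mu$ are.

\subsection{Example 1: Time-Varying Plant Delay (Constant Scaling)}

Consider $\dot x=-x+12x_h+u$, $z=0$, with $\delta=1/16$, $h_M=7$ and $\mu=35/36$. For $S=1$ and $\alpha=9/8$, condition \eqref{eq:test} reads $1+\frac1{72}+\frac{63}{64}<2$, which is true. The controller is $u=-12x_d$, and the closed loop is
\begin{equation}\label{eq:ex1}
\dot x+x=12(x_h-x_d).
\end{equation}
Let $x$ and $h$ be the $6$-periodic piecewise linear functions with vertices
\[
x:\ (0,0),\ (2,\tfrac12),\ (\tfrac94,\tfrac14),\ (3,0),\ (6,0);\qquad
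h:\ (0,\tfrac{47}{12}),\ (3,\tfrac{41}{6}),\ (6,\tfrac{47}{12}).
\]
Then $|\dot h|=\mu$ and $|\dot x+x|\le3/4$. Thus $d=h-(\dot x+x)/12$ belongs to $\mathscr D_\delta(h)$.

On $(3,6)$, both sides of \eqref{eq:ex1} vanish. On $(0,3)$, the point $t-h(t)+6$ lies in $[\frac{25}{12},\frac{26}{12}]$. Hence both it and $t-d(t)+6$ lie in $(2,\frac94)$, where $x$ has slope $-1$. It follows that $x_h-x_d=h-d$, which is \eqref{eq:ex1}. So $x$ is a nonzero periodic solution, and the closed loop is not asymptotically stable.

\subsection{Example 2: Parameter Dependent Scaling (Constant Delays)}

Identify $\mathbb R^2$ with $\mathbb C$, with imaginary unit $\mathrm j$. Let $U_\rho$ be the unit circle, $\mathcal V=[-4\pi,4\pi]^2$, $\rho_\perp=\mathrm j\rho$ and $b=|3+4\pi\mathrm j|$. Consider
\[
\dot x=-3x+b\,\rho\rho_\perp^Tx_h+u,\qquad z=0,
\]
with $\delta=1/12$, $h_M=1$ and $\mu=0$. Take $\alpha=3$ and $S=\frac12\rho\rho^T+\frac32\rho_\perp\rho_\perp^T$. In the basis $(\rho,\rho_\perp)$ the left side of \eqref{eq:test} is diagonal. Since $b^2<168$, its entries satisfy
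\[
\tfrac12+\tfrac1{10}+\tfrac23c^2b^2<\tfrac35+\tfrac{49}{36}<2,\qquad \tfrac32+\tfrac16<2 .
\]
The LMIs are thus feasible, and the closed loop is $\dot x+3x=b\,\rho\rho_\perp^T(x_h-x_d)$.

Let $x(t)=\exp(4\pi\mathrm jt)$ and $\rho=(3+4\pi\mathrm j)x/b$, so that $\dot x+3x=b\rho$. For constant $h$ and $d=h+\delta$,
\[
x_h-x_d=\exp\big(\mathrm j(\pi/3-4\pi h)\big)\,x .
\]
A suitable $h\in[0,\frac12)$ makes this equal to $\rho_\perp$. Then $x$ is again a nonzero periodic solution.

\subsection{Example 3: Optimality of the Factor $\sqrt{1-\mu}$}

Let $0<\delta\le1/8$, so that $c<1/6$, and let $h_M\ge\max\{\pi,2/(1-\mu)\}$. Consider
\[
\dot x=-x+w,\qquad z=x_h/c+u .
\]
The LMIs are feasible with $S=1$, $\alpha=9/8$ and $Y_h=-1/c$. Suppose that \emph{some} law $u=k_0x+k_hx_d$ solves Problem \ref{pb} with $\gamma=2$ and a radius $r\in(0,1]$. We claim that
\begin{equation}\label{eq:opt}
r^2\le448\,\delta^2(1-\mu).
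\end{equation}
In particular, no controller \eqref{eq:law} achieves the printed conclusion when $1-\mu<1/448$.

For constant $d=h$, the transfer function is $(k_0+(k_h+1/c)\exp(-sh))/(s+1)$. Taking $s=\mathrm j$ and $h\in\{0,\pi\}$ gives $|k_h+1/c|\le2\sqrt2$, and so $|k_h|\ge1/(2c)$.

Next let $x(t)=(r-|t-r|)_+$ and $w=\dot x+x$, so that $\|w\|^2=2r+2r^3/3\le8r/3$. On the interval $[r,\,r+2r/(1-\mu)]$ put $h(t)=r+\mu(t-r)$ and $d(t)=t-r$. Outside it, extend $h$ continuously by constants and put $d=h$. On this interval $t-h(t)$ sweeps $[0,2r]$ at speed $1-\mu$, while $t-d(t)=r$. Therefore $d\in\mathscr D_r(h)$ and
\[
\|x_h-x_d\|^2=\frac{2r^3}{3(1-\mu)} .
\]
The outputs for the delay pairs $(h,h)$ and $(h,d)$ differ by $k_h(x_h-x_d)$. Hence $|k_h|\,\|x_h-x_d\|\le4\|w\|$, which yields \eqref{eq:opt}.

\section{Conclusion}

The memory-resilient synthesis LMIs of \cite{BSL} can be justified by one substitution and one integral inequality. They do not guarantee the printed radius $\delta$ in general, since both the rate of the plant delay and the variation of the scaling matter. They do guarantee the radius \eqref{eq:rad}. The factor $\sqrt{1-\mu}$ in it has the right order. We do not claim that the numerical constant or the dependence on $\theta$ is optimal.

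\appendix
\section{Proof of Theorem \ref{th:main}}\label{ap:proof}

Fix admissible $\lambda,\rho,h,d$. The matrix $\Omega=\sum_i\lambda_i\Omega_i(\rho,\dot\rho)$ has the form \eqref{eq:Om} with $P=\sum_i\lambda_iP_i$, and likewise for the other indexed matrices. By compactness, $\Omega\preceq-\varepsilon I$ for some $\varepsilon>0$ independent of the trajectory. Its first block shows that $X$ is invertible.

Put $y=X^{-1}x$ and $e=(y_h-y_d)/c$. If $c=0$, then $d=h$ and we put $e=0$. The closed loop reads
\begin{equation}\label{eq:cl}
X\dot y=\mathcal Ay+\mathcal A_hy_d+cA_hXe+Ew,\qquad
z=\mathcal Cy+\mathcal C_hy_d+cC_hXe+Fw .
\end{equation}

\paragraph{The identity}
We evaluate $\Omega$ on
\[
\xi=\col\big(\dot y+y,\ y,\ y_d,\ e,\ w,\ z/\gamma,\ y,\ \dot y,\ h_M\dot y\big).
\]
Let $G=S+h_M^2R$. By \eqref{eq:cl} and $y_d+ce=y_h$, the contributions to $\xi^T\Omega\xi$ are
\[
\begin{array}{ll}
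\text{first block row and column:}&2(\dot y+y)^T(Py+G\dot y),\\[2pt]
\text{principal blocks 7--9:}&-|y|_P^2-2y^TG\dot y-|\dot y|_G^2,\\[2pt]
\text{principal blocks 2--4:}&y^T(\dot P-P+Q-R)y+2y^TRy_h-|y_h|_W^2-|e|_S^2,\\[2pt]
\text{all other blocks:}&\gamma^{-1}|z|^2-\gamma|w|^2 .
\end{array}
\]
Adding them gives
\begin{equation}\label{eq:id}
\begin{aligned}
\xi^T\Omega\xi={}&\frac{d}{dt}|y|_P^2+\gamma^{-1}|z|^2-\gamma|w|^2+\big[\,|y|_Q^2-(1-\mu)|y_h|_Q^2\,\big]\\
&+\big[\,h_M^2|\dot y|_R^2-|y-y_h|_R^2\,\big]+\big[\,|\dot y|_S^2-|e|_S^2\,\big].
\end{aligned}
\end{equation}

\paragraph{Integration}
Let $t_0=0$ if $\phi=0$, and $t_0=h_M$ otherwise. Then, for $t\ge t_0$, every value of $y$ at a negative time that occurs in \eqref{eq:id} is zero. For $T\ge t_0$ we have
\begin{align}
(1-\mu)\int_{t_0}^T|y_h|_Q^2&\le\int_0^T|y|_Q^2,\label{eq:bQ}\\
\int_{t_0}^T|y-y_h|_R^2&\le h_M^2\int_0^T|\dot y|_R^2,\label{eq:bR}\\
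\int_{t_0}^T|e|_S^2&\le\int_0^T|\dot y|_S^2 .\label{eq:bS}
\end{align}
To see this, take the functions $\psi$ and $f$ below to be zero outside $[0,T]$. Inequality \eqref{eq:bQ} is \eqref{eq:cv} for $\psi=|y|_Q^2$. Inequality \eqref{eq:bR} follows from Proposition \ref{prop:int}(a) with $I_t=[t-h(t),t]$, length bound $h_M$ and $f=|\dot y|_R$.

For \eqref{eq:bS} we may assume $c>0$. Let $I_t$ be the interval between $t-h(t)$ and $t-d(t)$, and let $f(s)=|\dot y(s)|_{S(s)}$. By \eqref{eq:theta},
\[
c\,|e(t)|_{S(t)}\le\sqrt\theta\int_{I_t}f\qquad(t_0\le t\le T).
\]
Proposition \ref{prop:int} applies with $\kappa=c^2/\theta$ for each of the three radii in the theorem. Use (b) with $(g,\sigma)=(h,\mu)$ for the first radius in \eqref{eq:rad}, (a) for the second, and (b) with $(g,\sigma)=(d,0)$ when $d$ is constant. This proves \eqref{eq:bS}.

Integrating \eqref{eq:id} over $[t_0,T]$ and using $\Omega\preceq-\varepsilon I$ now yields
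\begin{equation}\label{eq:en}
|y(T)|_P^2+\int_{t_0}^T\big(\varepsilon|\xi|^2+\gamma^{-1}|z|^2-\gamma|w|^2\big)
\le|y(t_0)|_P^2+\int_0^{t_0}\big(|y|_Q^2+|\dot y|_G^2\big).
\end{equation}

\paragraph{Performance and stability}
If $\phi=0$, the right side of \eqref{eq:en} is zero. Since $|\xi|\ge|w|$, we get $\|z\|^2\le\gamma(\gamma-\varepsilon)\|w\|^2$, which is the gain bound.

If $w=0$, Gronwall's inequality bounds $|y|$ and $|\dot y|$ on $[0,h_M]$ by a constant times $\max|\phi|$. The right side of \eqref{eq:en} is then at most a constant times $\max|\phi|^2$. As $P$ is uniformly positive definite, this proves Lyapunov stability. It also shows that $y$ and $\dot y$, being components of $\xi$, lie in $\mathcal L_2$. Thus $|y|^2$ and its derivative are integrable, and $x(t)=Xy(t)\to0$. \hfill$\square$

\begin{thebibliography}{9}

\bibitem{BSL} C.~Briat, O.~Sename, J.-F.~Lafay, Memory-resilient gain-scheduled state-feedback control of uncertain LTI/LPV systems with time-varying delays, Systems \& Control Letters 59 (2010) 451--459; arXiv:1204.1080.

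\bibitem{Fri} E.~Fridman, New Lyapunov-Krasovskii functionals for stability of linear retarded and neutral type systems, Systems \& Control Letters 43 (2001) 309--319.

\bibitem{GKC} K.~Gu, V.~Kharitonov, J.~Chen, Stability of Time-Delay Systems, Birkh\"auser, 2003.

\bibitem{KR} C.-Y.~Kao, A.~Rantzer, Stability analysis of systems with uncertain time-varying delays, Automatica 43 (2007) 959--970.

\bibitem{MR} A.~Megretski, A.~Rantzer, System analysis via integral quadratic constraints, IEEE Transactions on Automatic Control 42 (1997) 819--830.

\bibitem{SF} E.~Shustin, E.~Fridman, On delay-derivative-dependent stability of systems with fast-varying delays, Automatica 43 (2007) 1649--1655; see Lemma 2 of the preliminary version, arXiv:math/0511375.

\bibitem{Tas} S.~Tasoujian, S.~Salavati, K.~Grigoriadis, M.~Franchek, Scaled small-gain approach to robust control of LPV systems with uncertain varying delay, arXiv:2004.04282 (2020).

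\bibitem{Wu} F.~Wu, State feedback control of state-delayed LPV systems using dynamic IQCs, arXiv:2602.15282 (2026).

\bibitem{WG} F.~Wu, K.~Grigoriadis, LPV systems with parameter-varying time delays: analysis and control, Automatica 37 (2001) 221--229.

\end{thebibliography}
\end{document}
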